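# A Short Proof of the Optimality Theorem for Multiclass Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee and Schapire identified the weak-learning conditions under which multiclass boosting is possible, and proved that a potential-based strategy exploits such conditions almost optimally. We give a short, self-contained proof of their optimality theorem. It rests on the observation that two continuous functions of one variable must cross, and needs no minimax theorem, random adversary or rounding of fractional solutions. It covers fixed baselines and the minimal condition together, and yields an error term whose constant cannot be improved. We also reprove their characterization of boostability as a single cycle of implications.

**Keywords:** Multiclass boosting, weak-learning condition, drifting games, Lagrangian relaxation

## 1. Introduction

A boosting algorithm builds an accurate classifier by taking a vote among many inaccurate ones. With more than two labels, it is not obvious what should be demanded of these weak classifiers, or how best to use them. Mukherjee and Schapire (2011), henceforth MS, answered both questions through a game. In each round the boosting algorithm assigns a cost to every label of every example, and an adversary replies with a classifier whose total cost stays within a budget.

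Their main theorem determines the value of this game up to a small error. It says that the OS strategy of Schapire (2001) achieves a loss given by a certain potential function, and that no strategy does noticeably better once there are enough examples. The first half is easy. The work lies in constructing an adversary for the second half.

MS do this in several stages. They choose an optimal distribution over labels for each example and shrink its support to two labels. They then recast the choice between these labels as a subset-selection problem and remove its degenerate cases. Finally they sort the examples by a ratio and prove an inequality for a prefix of the sorted list. A separate minimax argument supplies the dual form of the potentials.

In this paper we show that these stages can be dropped. The adversary puts a price on cost and maximizes potential minus price times cost. It raises the price until a classifier within budget ties with one over budget. It then turns the first into the second, one example at a time, and stops just before exceeding the budget. This sacrifices at most the effect of one vote. The same tie, applied to a single example, gives the dual form.

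The argument proves the optimality theorem in full, both for a fixed baseline and for the minimal condition (Theorems 9 and 16 of MS, numbered as in the arXiv version). It does not need the set of cost vectors to be convex. It also replaces the range of the loss, in the error term, by the largest change that switching one vote can cause.

This main result is proved in Section 4, using only the definitions in Section 2. Section 3 reproves the characterization of boostability, where the original proofs were already short and the saving is smaller. Section 5 recovers the explicit strategies. We do not revisit the adaptive algorithm of MS or its consistency.

**Previous work.** Drifting games were introduced by Schapire (2001), generalizing the majority-vote game of Freund (1995). The potentials and the upper-bound argument below are Schapire's. His lower bound uses a probabilistic adversary. Mukherjee and Schapire (2010) gave a more direct construction for prediction with continuous experts, and the proof in MS builds on it. Wang and Kohn (2022) use both kinds of adversary for games on the line.

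Our technique comes from combinatorial optimization. Choosing a critical Lagrange multiplier and walking between adjacent optimal solutions is the method of Ravi and Goemans (1996) for constrained spanning trees. The adversary's problem in one round is a multiple-choice knapsack problem (Sinha and Zoltners, 1979). That separable problems of this kind have a small duality gap is classical, and is usually shown through the Shapley–Folkman lemma or the extreme points of a convex relaxation (Aubin and Ekeland, 1976; Udell and Boyd, 2016). We invoke none of these results. Our contribution is to notice that the potential already lies below every Lagrangian bound for the adversary's problem, so that a tie and a walk finish the proof.

## 2. Framework

Write $[k]=\{1,\dots,k\}$, let $\Delta$ be the set of distributions on $[k]$, and let $\mathbf e_l$ be the $l$th unit vector of $\mathbb R^k$. The $i$th row of a matrix $\mathbf C$ is $\mathbf C(i)$, and $\mathbf C\bullet\mathbf B=\sum_{i,l}C(i,l)B(i,l)$.

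There are $m$ examples and $k\ge2$ labels. As in MS, labels are renamed so that the correct one is always $1$. A classifier is identified with its list of predictions $h\in[k]^m$, and $\mathbf 1_h$ is the matrix with entries $\mathbb 1[h(i)=l]$.

A *weak-learning condition* specifies, for each example $i$, a nonempty set $\mathcal C_i\subseteq\mathbb R^k$ of cost vectors and a budget function $\beta_i:\mathcal C_i\to\mathbb R$. We assume only that these respect scaling:

$$
\lambda\mathbf c\in\mathcal C_i\quad\text{and}\quad\beta_i(\lambda\mathbf c)=\lambda\beta_i(\mathbf c)\qquad\text{for all }\mathbf c\in\mathcal C_i,\ \lambda\ge0. \tag{1}
$$

A cost matrix $\mathbf C$ is *allowed* if $\mathbf C(i)\in\mathcal C_i$ for every $i$. The *excess cost* of a classifier is

$$
A_{\mathbf C}(h)=\sum_{i=1}^m\Big(C(i,h(i))-\beta_i(\mathbf C(i))\Big),
$$

and $h$ is *legal* for $\mathbf C$ if $A_{\mathbf C}(h)\le0$. A space $\mathcal H\subseteq[k]^m$ *satisfies* the condition if it contains a legal classifier for every allowed matrix. The condition is *non-vacuous* if $[k]^m$ satisfies it.

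The conditions $(\mathcal C,\mathbf B)$ in the theorem of MS form the special case where every $\mathcal C_i$ is the same convex cone and $\beta_i(\mathbf c)=\langle\mathbf B(i),\mathbf c\rangle$ for a *baseline* $\mathbf B\in\mathbb R^{m\times k}$.

Three kinds of condition are of particular interest. For $0<\gamma\le1$, put

$$
\mathcal C^{\rm eor}=\{\mathbf c: c(1)\le c(l)\text{ for all }l\},\qquad
\Delta_\gamma=\{\mathbf b\in\Delta: b(1)=\gamma+\max_{l>1}b(l)\}.
$$

- An *edge-over-random* condition has $\mathcal C_i=\mathcal C^{\rm eor}$ and a baseline whose rows lie in $\Delta_\gamma$.
- The *minimal* condition has $\mathcal C_i=\mathcal C^{\rm eor}$ and $\beta_i(\mathbf c)=\max_{\mathbf b\in\Delta_\gamma}\langle\mathbf b,\mathbf c\rangle$.
- The *MR* condition, implicit in AdaBoost.MR (Schapire and Singer, 1999), allows the vectors with $c(l)\ge0$ for $l>1$ and $\sum_l c(l)=0$. Its budget is $\beta_i(\mathbf c)=-\gamma\sum_{l>1}c(l)$.

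The boosting game lasts $T\ge1$ rounds and, as in the theorem of MS, every vote has weight one. A *state* is a vector of $k$ nonnegative integer vote counts. Each example starts in state $\mathbf s_0(i)=\mathbf 0$. In round $t$:

- Booster announces an allowed matrix $\mathbf C_t$.
- Weak-Learner returns any $h_t\in[k]^m$ that is legal for $\mathbf C_t$.
- The states become $\mathbf s_t(i)=\mathbf s_{t-1}(i)+\mathbf e_{h_t(i)}$.

Booster's final loss is $\frac1m\sum_iL(\mathbf s_T(i))$, where $L:\mathbb R^k\to\mathbb R$ is an arbitrary function. Training error corresponds to $L(\mathbf s)=\mathbb 1[s(1)\le\max_{l>1}s(l)]$.

## 3. Necessary and sufficient weak-learning conditions

The *margin* of a convex combination $\mathbf P$ of the matrices $\mathbf 1_h$, $h\in\mathcal H$, is the minimum of $P(i,1)-P(i,l)$ over all $i$ and all $l>1$. The space $\mathcal H$ is *boostable* if some combination has positive margin. Each of the conditions above turns out to be a statement about margins.

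**Theorem 1.** *For a nonempty space $\mathcal H$ and $0<\gamma\le1$, the following are equivalent.*

- *(A) Some convex combination from $\mathcal H$ has margin at least $\gamma$.*
- *(B) $\mathcal H$ satisfies some edge-over-random condition with parameter $\gamma$.*
- *(C) $\mathcal H$ satisfies the minimal condition with parameter $\gamma$.*
- *(D) $\mathcal H$ satisfies the MR condition with parameter $\gamma$.*

**Proof.** *(A) implies (B).* Let $\mathbf P$ be the combination. In each row, move mass from label $1$ to a heaviest wrong label until their gap is exactly $\gamma$. The resulting matrix $\mathbf B$ has rows in $\Delta_\gamma$. If the rows of $\mathbf C$ lie in $\mathcal C^{\rm eor}$, the moves cannot lower the cost, so $\min_{h\in\mathcal H}\mathbf C\bullet\mathbf 1_h\le\mathbf C\bullet\mathbf P\le\mathbf C\bullet\mathbf B$.

*(B) implies (C).* The allowed matrices are the same, and the budgets in (C) are at least as large.

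*(C) implies (D).* An MR cost vector lies in $\mathcal C^{\rm eor}$, and for every $\mathbf b\in\Delta_\gamma$ it satisfies

$$
\langle\mathbf b,\mathbf c\rangle=\sum_{l>1}c(l)\big(b(l)-b(1)\big)\le-\gamma\sum_{l>1}c(l).
$$

*(D) implies (A).* For $h\in\mathcal H$ define a vector $\mathbf z_h$, indexed by the pairs $(i,l)$ with $l>1$, by

$$
z_h(i,l)=\mathbb 1[h(i)=1]-\mathbb 1[h(i)=l]-\gamma .
$$

If $\mathbf w\ge\mathbf 0$ lists the wrong-label entries of an MR matrix $\mathbf C$, then $A_{\mathbf C}(h)=-\langle\mathbf w,\mathbf z_h\rangle$. So (D) says that every $\mathbf w\ge\mathbf 0$ has $\langle\mathbf w,\mathbf z_h\rangle\ge0$ for some $h\in\mathcal H$.

Let $\mathbf z$ minimize $\sum_{i,l}\max\{0,-z(i,l)\}^2$ over the convex hull of the finitely many $\mathbf z_h$. Put $\mathbf w=\max\{\mathbf 0,-\mathbf z\}$, entrywise. The gradient at $\mathbf z$ is $-2\mathbf w$, so minimality gives

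$$
\langle\mathbf w,\mathbf z_h\rangle\le\langle\mathbf w,\mathbf z\rangle=-\|\mathbf w\|^2\qquad\text{for all }h\in\mathcal H .
$$

By (D), $\mathbf w=\mathbf 0$. Thus $\mathbf z\ge\mathbf 0$, which is (A). ∎

Letting $\gamma$ vary gives the Sufficiency, Relaxed necessity and MR theorems of MS (their Theorems 3, 4 and 6). The last implication is the familiar duality between edges and margins (Freund and Schapire, 1996; Rätsch and Warmuth, 2005). We proved it by the classical nearest-point method (von Neumann and Morgenstern, 1944).

## 4. Algorithms

We now turn to the main theorem. Throughout this section, fix a non-vacuous condition, a loss $L$ and the number of rounds $T$.

### 4.1 Pricing a constraint

The following observation will be used twice, first for the labels of one example and then for whole classifiers.

**Lemma 2 (Tie).** *Let $V$ and $A$ be real functions on a finite set. Call a point $x$ legal if $A(x)\le0$, and suppose that a legal point exists. Then at least one of the following holds.*

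- *(a) Some maximizer of $V$ is legal.*
- *(b) For some $\lambda>0$, the function $V-\lambda A$ has both a legal and an illegal maximizer.*

**Proof.** Suppose (a) fails. Let $f(\lambda)$ and $g(\lambda)$ be the maxima of $V-\lambda A$ over the legal and the illegal points, respectively. Both are continuous, and $f(0)<g(0)$. As $\lambda$ grows, $f$ does not decrease, while $g$ tends to $-\infty$. Hence $f(\lambda)=g(\lambda)$ for some $\lambda>0$. ∎

### 4.2 Potentials and the OS strategy

Let $\mathcal P_i(\mathbf c)=\{\mathbf p\in\Delta:\langle\mathbf p,\mathbf c\rangle\le\beta_i(\mathbf c)\}$. Following MS, define the potentials of example $i$ by $\phi^i_0=L$ and

$$
\phi^i_t(\mathbf s)=\inf_{\mathbf c\in\mathcal C_i}\ \max_{\mathbf p\in\mathcal P_i(\mathbf c)}\ \mathbb E_{l\sim\mathbf p}\big[\phi^i_{t-1}(\mathbf s+\mathbf e_l)\big]. \tag{2}
$$

For a fixed baseline these are their potentials $\phi_t^{\mathbf B(i)}$. For the minimal condition they are their modified potentials $\phi_t$, since the maximum over $\mathbf b\in\Delta_\gamma$ is built into $\beta_i$.

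Applying non-vacuity to the matrix with row $i$ equal to $\mathbf c$ and all other rows zero gives a label with $c(l)\le\beta_i(\mathbf c)$. So $\mathcal P_i(\mathbf c)$ is nonempty, and the potentials are finite.

**Lemma 3 (Dual form).** *For $t\ge1$,*

$$
\phi^i_t(\mathbf s)=\inf_{\mathbf c\in\mathcal C_i}\ \max_{l\in[k]}\Big\{\phi^i_{t-1}(\mathbf s+\mathbf e_l)-\big(c(l)-\beta_i(\mathbf c)\big)\Big\}. \tag{3}
$$

**Proof.** Fix $\mathbf c$, and put $V(l)=\phi^i_{t-1}(\mathbf s+\mathbf e_l)$ and $A(l)=c(l)-\beta_i(\mathbf c)$. For all $\mathbf p\in\mathcal P_i(\mathbf c)$ and $\lambda\ge0$,

$$
\mathbb E_{\mathbf p}[V]\le\mathbb E_{\mathbf p}[V-\lambda A]\le\max_l\{V(l)-\lambda A(l)\}.
$$

Lemma 2 supplies a pair with equality throughout. In case (a), take $\lambda=0$ and the point mass at the legal maximizer. In case (b), mix the two maximizers so that $\mathbb E_{\mathbf p}[A]=0$. The inner maximum in (2) therefore equals $\min_{\lambda\ge0}\max_l\{V(l)-\lambda A(l)\}$. Now take the infimum over $\mathbf c$, using (1) to rename $\lambda\mathbf c$ as $\mathbf c$. ∎

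**The OS strategy.** In round $t$, Booster takes as row $i$ a vector attaining the infimum in the expression (3) for $\phi^i_{T-t+1}(\mathbf s_{t-1}(i))$. As in MS, this definition presupposes that the infimum is attained. We return to that point after the theorem.

We also need to know that a single vote affects the potentials no more than it affects the loss.

**Lemma 4 (One vote).** *Fix labels $l,l'$ and a number $\delta$. Suppose that*

$$
\phi^i_t(\mathbf u+\mathbf e_l)\le\phi^i_t(\mathbf u+\mathbf e_{l'})+\delta\qquad\text{for all states }\mathbf u\text{ with }T-t-1\text{ votes}
$$

*holds for $t=0$. Then it holds for all $0\le t<T$.*

**Proof.** Use induction on $t$. Apply the inequality for $t-1$ to the states $\mathbf u+\mathbf e_j$, and average over $j\sim\mathbf p$. Then take the maximum and infimum in (2), whose ranges do not depend on the state. ∎

### 4.3 Optimality of the OS strategy

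Let $d$ be the largest value of $L(\mathbf u+\mathbf e_l)-L(\mathbf u+\mathbf e_{l'})$ over all labels $l,l'$ and all states $\mathbf u$ with $T-1$ votes. MS use instead a bound $D$ on $|L(\mathbf s)-L(\mathbf s')|$ over all pairs of states reachable in $T$ rounds. Every state with $T$ votes is reachable, since all classifiers are legal for the zero matrix. Hence $0\le d\le D$.

Denote the total potential after round $t$ by

$$
\Phi_t=\sum_{i=1}^m\phi^i_{T-t}(\mathbf s_t(i)).
$$

Thus $\Phi_0=\sum_i\phi^i_T(\mathbf 0)$, and $\Phi_T/m$ is the final loss.

**Theorem 5 (Optimality).** *For every non-vacuous weak-learning condition and every loss $L$, the following hold.*

1. *Under the OS strategy, $\Phi_t$ never increases. In particular, the final loss is at most $\Phi_0/m$.*
2. *Against every Booster strategy, Weak-Learner can force a final loss of at least $\Phi_0/m-Td/m$. If $\varepsilon>0$ and $m\ge Td/\varepsilon$, and in particular if $m\ge TD/\varepsilon$, the loss forced is strictly greater than $\Phi_0/m-\varepsilon$.*

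**Proof.** Consider round $t$, and let

$$
V(h)=\sum_{i=1}^m\phi^i_{T-t}\big(\mathbf s_{t-1}(i)+\mathbf e_{h(i)}\big)
$$

be the value that $\Phi_t$ takes if $h$ is returned. The rows of an allowed matrix can be chosen independently, and so can the labels of a classifier. Summing (3) over the examples therefore gives

$$
\Phi_{t-1}=\inf_{\mathbf C\text{ allowed}}\ \max_{h\in[k]^m}\{V(h)-A_{\mathbf C}(h)\}. \tag{4}
$$

*Part 1.* The OS matrix $\mathbf C$ attains this infimum. So every legal $h$ has $V(h)\le V(h)-A_{\mathbf C}(h)\le\Phi_{t-1}$.

*Part 2.* Let Booster play any allowed $\mathbf C$, and write $A=A_{\mathbf C}$. By (1), the matrix $\lambda\mathbf C$ is allowed and has excess cost $\lambda A$. Hence (4) gives

$$
\Phi_{t-1}\le\max_h\{V(h)-\lambda A(h)\}\qquad\text{for every }\lambda\ge0. \tag{5}
$$

A legal classifier exists by non-vacuity, so Lemma 2 applies to $V$ and $A$ on $[k]^m$.

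In case (a), Weak-Learner returns the legal maximizer of $V$. Then $\Phi_t\ge\Phi_{t-1}$, by (5) with $\lambda=0$.

In case (b), note that $V-\lambda A$ is a sum of $m$ terms, the $i$th depending only on $h(i)$. A classifier maximizes the sum exactly when each of its labels maximizes its own term. So if we change the legal maximizer into the illegal one, one example at a time, every classifier on the way is a maximizer. Some step leads from a legal $h$ to an illegal $h'$. Weak-Learner returns $h$, and

$$
\Phi_{t-1}\ \le\ V(h')-\lambda A(h')\ <\ V(h')\ \le\ V(h)+d\ =\ \Phi_t+d .
$$

The first inequality is (5). The second holds because $\lambda>0$ and $A(h')>0$. The third is Lemma 4 with $\delta=d$, since $h$ and $h'$ differ on only one example.

In every round, then, the drop $\Phi_{t-1}-\Phi_t$ is either nonpositive or less than $d$. So it is at most $d$, and it is less than $m\varepsilon/T$ whenever $\varepsilon>0$ and $m\varepsilon/T\ge d$. Summing over the $T$ rounds and dividing by $m$ proves both claims. ∎

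Part 2 holds along every play of the game, so it applies to randomized Boosters as well. It does not require any infimum to be attained. If an infimum in (3) is not attained, Booster can use rows that come within any $\eta>0$ of it. The proof of Part 1 then bounds the loss by $\Phi_0/m+T\eta$.

## 5. Solving for the edge-over-random and minimal conditions

For these conditions the infimum is attained at an explicit vector. One argument recovers both formulas of MS (their Lemmas 10 and 17). Assume that a correct vote is never worse than a wrong one:

$$
L(\mathbf u+\mathbf e_1)\le L(\mathbf u+\mathbf e_l)\qquad\text{for all states }\mathbf u\text{ and labels }l. \tag{6}
$$

This holds for every loss that is nonincreasing in the first coordinate and nondecreasing in the others, including training error and exponential loss.

**Corollary 6.** *Assume (6), and consider an edge-over-random condition or the minimal condition. Let $1\le t\le T$, let $\mathbf s$ have $T-t$ votes, and put $v(l)=\phi^i_{t-1}(\mathbf s+\mathbf e_l)$. Then $\phi^i_t(\mathbf s)=\beta_i(\mathbf v)$, and $\mathbf c=\mathbf v$ attains the infimum in (3).*

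**Proof.** Lemma 4 with $\delta=0$ shows that $\mathbf v\in\mathcal C^{\rm eor}$. With $\mathbf c=\mathbf v$, every term of the maximum in (3) equals $\beta_i(\mathbf v)$. Hence $\phi^i_t(\mathbf s)\le\beta_i(\mathbf v)$.

Conversely, let $\mathbf b=\mathbf B(i)$ for a fixed baseline. For the minimal condition, let $\mathbf b$ maximize $\langle\mathbf b,\mathbf v\rangle$ over $\Delta_\gamma$. In both cases $\mathbf b\in\mathcal P_i(\mathbf c)$ for every $\mathbf c\in\mathcal C_i$, so (2) gives $\phi^i_t(\mathbf s)\ge\langle\mathbf b,\mathbf v\rangle=\beta_i(\mathbf v)$. ∎

For a fixed baseline, iterating the corollary expresses $\phi^i_t(\mathbf s)$ as the expected loss after $t$ further votes drawn independently from $\mathbf B(i)$. This is the random-walk formula of MS.

**Sharpness of the error term.** The following example is similar to Example 1 of Udell and Boyd (2016). Take $k=2$, $m\ge2$ and $L(\mathbf s)=s(2)$, so that $d=1$ while $D\ge T$. Fix $0<\theta<1$, and use the edge-over-random baseline whose rows are $(1-\theta/m,\ \theta/m)$. The random-walk formula gives $\Phi_0/m=\theta T/m$.

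If Booster plays the row $(0,1)$ on every example, the total budget is $\theta<1$. Only the perfect classifier is then legal, and the final loss is $0$. So Booster beats the potential bound by $\theta Td/m$. Since $\theta$ can be arbitrarily close to $1$, the term $Td/m$ in Theorem 5 cannot be replaced by any smaller multiple of itself.

## 6. Conclusion

The near-optimality of the OS strategy follows from two features of the boosting game. Cost matrices can be rescaled, so the potential lies below the adversary's priced objective at every price. That objective is also a sum over examples, so the adversary can move between its maximizers one vote at a time. Together these give an adversary that gives up at most the worth of one vote per round, for every loss and every non-vacuous condition satisfying (1).

## References

J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1(3):225–245, 1976.

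Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

Y. Freund and R. E. Schapire. Game theory, on-line prediction and boosting. In *Conference on Computational Learning Theory*, 1996.

I. Mukherjee and R. E. Schapire. Learning with continuous experts using drifting games. *Theoretical Computer Science*, 411:2670–2683, 2010.

I. Mukherjee and R. E. Schapire. A theory of multiclass boosting. arXiv:1108.2989, 2011. Journal version in *Journal of Machine Learning Research*, 14, 2013.

G. Rätsch and M. K. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, 6:2131–2152, 2005.

R. Ravi and M. X. Goemans. The constrained minimum spanning tree problem. In *Scandinavian Workshop on Algorithm Theory*, 1996.

R. E. Schapire. Drifting games. *Machine Learning*, 43(3):265–291, 2001.

R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.

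P. Sinha and A. A. Zoltners. The multiple-choice knapsack problem. *Operations Research*, 27(3):503–515, 1979.

M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. *Computational Optimization and Applications*, 64(2):355–378, 2016. arXiv:1410.4158.

J. von Neumann and O. Morgenstern. *Theory of Games and Economic Behavior*. Princeton University Press, 1944.

Z. Wang and R. V. Kohn. A new approach to drifting games, based on asymptotically optimal potentials. arXiv:2207.11405, 2022.
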